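\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\de}{\delta}
\newcommand{\ep}{\epsilon}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\ph}{\varphi}
\newcommand{\step}[2]{\medskip\noindent{\bf Step #1:} {\em #2}\par\nopagebreak}

\title{Large Deviations for Nested Random Energy Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jana and Rao proved an almost sure large deviation principle for the energies and magnetizations of one configuration in a general random energy model. We extend it to all quantities built from the energies and overlaps of finitely many replicas by continuous functions, maxima, minima and partial free energies, nested in any order. Every nested free energy also satisfies a large deviation principle with respect to the disorder. Both rate functions are identified. Convexity of the driving rate functions is replaced by the absence of local minima at finite positive height, and this condition is sharp.
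\end{abstract}

\section{Introduction}

This note examines how far the large deviation approach to random energy models can be carried. Jana and Rao \cite[Theorem 5.1]{JR} consider a model which contains Derrida's REM and GREM, the nonhierarchical model of \cite{BK1}, and an external field. For convex driving rate functions they show that the empirical measure of energies and magnetizations almost surely satisfies a large deviation principle (LDP). Later results of this kind are in \cite[Chapter 4]{J} and, for perceptron versions of the models, in \cite{BK2,KS}. Each describes one configuration and gives the limit of one partition function.

Many quantities involve several summations, one inside another. Examples are the free energy near a given configuration \cite{FP}, systems whose blocks have different temperatures, and values of games \cite{V}. The inner sum must then be controlled for every value of the outer variables, including the exceptional ones. Our main result, Theorem \ref{main}, is an almost sure LDP for all such quantities. The theorem of Jana and Rao is the case of one replica and no nesting. Theorem \ref{ann} gives the probabilities of deviations from the almost sure limits. Both hold under a condition weaker than convexity, which is also necessary if all block sizes are allowed.

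Several ideas come from the zero-one law of Shelah and Spencer for the random graph $G(n,n^{-\alpha})$: extension counts and bounded closures \cite{SS,Sp}, and their description through predimension and strong extensions \cite{H1,BS}. We also use logarithmic dimension along an ultrafilter \cite{H2}. Limit laws for real valued terms on random graphs are proved in \cite{ABL,BZ}. For $0<\alpha<1$ the zero-one law requires $\alpha$ to be irrational. Here there is a continuum of exponents, so critical cases cannot be excluded, and the vertices carry the geometry of the hypercube. We deal with both by a perturbation whose effect is uniform in the number of replicas.

We begin with the REM, where the hypothesis already appears, then introduce replicas, and then nesting. Consequences for spin glasses follow the proofs. All LDPs have speed $N$, and the terminology is that of \cite{DZ,DE}.

\section{Random Energy Model (REM)}

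Let $(E,\rho)$ be a compact metric space, and let $\la_N$ be probabilities on $E$ satisfying an LDP with rate function $\I$. By compactness $\I$ has a zero. Our hypothesis is
\begin{equation}\tag{H}
\text{no point $x$ with $0<\I(x)<\infty$ is a local minimum of $\I$.}
\end{equation}

\begin{thm}\label{rem}
{\rm(a)} Assume {\rm(H)}. For every $\eta>0$ there is $\kappa\in(0,1)$ such that, whenever $\I(x)<\infty$, some $x'$ satisfies $\rho(x,x')\le\eta$ and $\I(x')\le(1-\kappa)\I(x)$.

{\rm(b)} Assume that {\rm(H)} fails, and let $\ell\ge1$ be an integer. There are integers $k(N)$ with $k(N)/N\to p\in(0,\infty)$ and a continuous function $g$ such that the maximum of $g$ over $2^{\ell k(N)}$ independent samples from $\la_N$ does not converge in law.
\end{thm}

\begin{proof}
(a) Suppose that $\kappa=1/m$ fails at a point $x_m$, for every $m\ge2$. Along a subsequence, $x_m\to x$ and $\I(x_m)\to L\in[0,\infty]$. There is $z$ within $\eta/2$ of $x$ with $\I(z)=0$ or $\I(z)<L$. If $L=\infty$, one of the $x_m$ will do. If $L<\infty$, then $\I(x)\le L$, and we take $z=x$ when $\I(x)=0$ and use (H) otherwise. For large $m$ the point $x'=z$ works for $x_m$, a contradiction.

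(b) Let $h=\I(x)\in(0,\infty)$, with $\I\ge h$ on a closed ball about $x$. Take a continuous $g\ge0$ which vanishes off the ball and has $g(x)=1$. Both $\la_N(g>0)$ and $\la_N(g>1/2)$ equal $e^{-Nh+o(N)}$. Let $t_N\to\infty$ be $o(N)$ and at least twice the absolute value of both error terms. For large $N$ put
\[
k(N)=\big\lceil (Nh+(-1)^Nt_N)/(\ell\log2)\big\rceil .
\]
With probability tending to one, the maximum exceeds $1/2$ for even $N$ and equals $0$ for odd $N$.
\end{proof}

Real energies are handled by taking $E=[-\infty,\infty]$. In \cite{JR} the rate function is convex and $\la_N$ converges to the point mass at $0$, so $\I(0)=0$. On each half line $\I$ then either vanishes or tends to infinity. Extending it to $\pm\infty$ by its limits gives an LDP on $E$, and (H) holds because $\I(tx)\le t\I(x)$ for $0<t<1$. Condition (H) also admits the Weibull rates $|x|^a$ for all $a>0$, double wells such as $(x^2-1)^2$, and relative entropy when the disorder is an empirical measure on a compact space.

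\section{Models with Replicas}

Fix $n\ge1$ and blocks $\Sigma_{iN}=\{-1,1\}^{k(i,N)}$, $1\le i\le n$, with $k(i,N)/N\to p_i\in(0,\infty)$. The block lengths need not add up to $N$. Put $p_-=\min_i p_i\log2$ and $p_+=\max_ip_i\log2$. Let $S$ be a finite set of nonempty words in the letters $1,\dots,n$. For $s\in S$, let $\la_N^s$ satisfy an LDP on a compact metric space $E_s$ with rate function $\I_s$. All metrics are written $\rho$.

A {\em sorted set} is a disjoint union $A=A_1\sqcup\dots\sqcup A_n$. Maps between sorted sets always preserve the sort. An {\em edge} of $A$ is a tuple $e=(s;v_1,\dots,v_l)$ with $s=i_1\cdots i_l\in S$ and $v_j\in A_{i_j}$. We write $\E(A)$ for the set of edges, and $E_e,\la_N^e,\I_e$ for $E_s,\la_N^s,\I_s$. Maps act on edges coordinatewise. Let $V_N=\bigsqcup_i\Sigma_{iN}$. The disorder consists of independent variables $\xi_e$, $e\in\E(V_N)$, with laws $\la^e_N$. The dependence between different $N$ is arbitrary.

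A {\em pattern} on a finite sorted set $A$ consists of values $x_e\in E_e$, $e\in\E(A)$, and, for each $i$, a joint law of $\pm1$ valued spins $X_{A_i}=(X_v)_{v\in A_i}$. We denote the pattern by $A$ as well. The patterns on a given set form a compact metric space, the distance being the largest of the $\rho(x_e,x'_e)$ and of the total variation distances between the spin laws. A map $b:Y\to A$ induces a pattern $A^b$ on $Y$, with values $x_{b(e)}$ and spins $X_{b(y)}$. In particular subsets inherit patterns, and $B$ {\em extends} $A$ if $A$ is inherited from $B$. The set $V_N$ is itself a random pattern: $x_e=\xi_e$, and $X_\sigma$ is the spin of $\sigma$ at a uniformly chosen site, the same site for all $\sigma$ in a block. Thus $V_N^b$ records all energies, magnetizations and overlaps of the tuple $b$.

For subsets $A,D$ of a pattern put
\[
\de(D|A)=\sum_{i=1}^np_i\,H(X_{D_i}\mid X_{A_i})-\sum_{e\in\E(A\cup D)\setminus\E(A)}\I_e(x_e),
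\qquad \de(D)=\de(D|\emptyset),
\]
where $H$ is Shannon entropy. This is an upper semicontinuous function of the pattern, and
\begin{equation}\label{rules}
\begin{gathered}
\de(C\cup D|A)=\de(C|A)+\de(D|A\cup C),\\
\de(D|A')\le\de(D|A)\le p_+|D|\quad\text{if }A\subseteq A',\ D\cap A'=\emptyset .
\end{gathered}
\end{equation}
A pattern $B$ is a {\em core} if $-\infty<\de(B)\le\de(D)$ for all $D\subseteq B$. The empty pattern is a core. Let $\N_r(B)$ be the set of injections $\iota:B\to V_N$ for which $V_N^\iota$ is at distance less than $r$ from $B$. For $A\subseteq B$ and $\alpha:A\to V_N$, let $\N_r(B,\alpha)$ consist of those which extend $\alpha$.

Now fix one realization of the disorder for each $N$, and a nonprincipal ultrafilter $\U$ on the positive integers. ``For most $N$'' means for all $N$ in some member of $\U$. For a sequence of finite sets put
\[
\dim\X_N=\lim_\U\frac1N\log|\X_N|.
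\]
The dimension of a finite union is the largest of the dimensions. Let $V$ be the sorted set of sequences $v_N\in V_N$ of constant sort, two being identified if they agree for most $N$. For a finite $A\subset V$, a choice of representatives gives maps $\alpha_N:A\to V_N$, injective for most $N$. We give $A$ the pattern $\lim_\U V_N^{\alpha_N}$. Call the sequence of realizations {\em $K$-regular} if the following hold.

\begin{itemize}
\item[(R1)] $\de(A)\ge-K$ for every finite $A\subset V$.
\item[(R2)] For every pattern $B$, subset $A\subseteq B$ and $\ep>0$, there is $r>0$ such that, for all sequences $\alpha_N:A\to V_N$,
\[
\dim\N_r(B,\alpha_N)\le\max_{A\subseteq D\subseteq B}\de(B|D)+\ep .
\]
\item[(R3)] Let $A\subset V$ be finite, with representatives $\alpha_N$. If $B$ extends $A$ and $\de(D|A)>0$ for all nonempty $D\subseteq B\setminus A$, then $\dim\N_r(B,\alpha_N)\ge\de(B|A)$ for all $r>0$.
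\end{itemize}

\begin{thm}\label{count}
{\rm(a)} For every $K>0$ there are events $G_N(K)$ with
\[
\limsup_N\frac1N\log P(G_N(K)^c)\le-K
\]
such that, for any $\U$, every sequence of realizations lying in $G_N(K)$ for most $N$ is $K$-regular.

{\rm(b)} If $B$ is a core and $r>0$, then $\liminf_N\frac1N\log P(\N_r(B)\ne\emptyset)\ge\de(B)$.
\end{thm}

\begin{proof}
Fix finite sorted sets $A\subseteq B$. For $e\in\E(B)\setminus\E(A)$ fix an open set $U_e$ from a countable base of $E_e$. Group the injections $B\to V_N$ into {\em classes}, according to their restriction to $A$ and their spin laws. There are $e^{O(N)}$ classes, and polynomially many with a given restriction.

Fix a class $T$. For $A\subseteq D\subseteq B$, let $M(D)$ be the number of members of $T$ which agree on $D$ with a given member. The spin laws determine which vertices coincide, so injectivity is no further constraint. Hence $M(D)$ is a product of multinomial coefficients which does not depend on the given member. By Stirling's formula, uniformly in $T$,
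\[
\frac1N\log M(D)=\sum_ip_iH(X_{B_i}\mid X_{D_i})+o(1).
\]
Let $Q$ count the $\iota\in T$ with $\xi_{\iota(e)}\in U_e$ for all $e\in\E(B)\setminus\E(A)$, and put
\[
m(D)=M(D)\prod_{e\in\E(B)\setminus\E(D)}\la_N^e(U_e).
\]
Then $EQ=m(A)$ and $m(B)=1$.

\step{1}{For $\ep>0$ and every integer $q\ge1$, $P(Q>e^{\ep N}\max_Dm(D))\le C_qe^{-q\ep N}$, where $C_q$ depends only on $q$ and $|B|$.}
Expand $Q^q$ as a sum over $\iota_1,\dots,\iota_q$. Given $\iota_1,\dots,\iota_{j-1}$, let $D$ consist of $A$ and the points which $\iota_j$ sends into their ranges. For a given $D$ there are at most $(q|B|)^{|B|}M(D)$ choices of $\iota_j$. The edges $\iota_j(e)$, $e\notin\E(D)$, are distinct and have not occurred before. Hence $EQ^q\le((2q|B|)^{|B|}\max_Dm(D))^q$, and Markov's inequality applies.

\step{2}{Let $A\ne B$, $m(A)>0$ and $R=\min_{D\ne A}m(A)/m(D)$. Then $P(Q\le c\,m(A))\le e^{-cR}$, where $c=\frac18(2|B|)^{-|B|}$.}
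We use Janson's inequality \cite{Ja}. Let $Q'$ be a sum of indicators, each a product of some members of a family of independent Bernoulli variables, and let $\mu=EQ'$. Let $\bar\Delta$ be the sum of the expected products of two indicators, over ordered pairs which have the same index or share a factor. Then $P(Q'\le\mu/2)\le\exp(-\mu^2/8\bar\Delta)$.

Colour the vertices of $V_N$ outside the image of $A$ by elements of $B\setminus A$. Retain $\iota\in T$ if $\iota(v)$ has colour $v$ for every $v\in B\setminus A$. By averaging, some colouring retains a fraction at least $|B|^{-|B|}$ of $T$. Let $Q'\le Q$ be the count restricted to the retained maps. An edge of $V_N$ can now be the image of only one $e$, so Janson's inequality applies to $Q'$. Sorting pairs of maps by the set $D$ on which they agree gives
\[
\mu\ge|B|^{-|B|}m(A),\qquad \bar\Delta\le\mu\sum_{D\ne A}m(D)\le 2^{|B|}\mu\,m(A)/R .
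\]
The claim follows.

\step{3}{Construction of $G_N(K)$.}
For each choice of $A,B,(U_e)$ and rational $\ep>0$, consider the event that every class satisfies:
\begin{itemize}
\item[(i)] if $A=\emptyset$ and $m(\emptyset)\le e^{-KN}$, then $Q=0$;
\item[(ii)] $Q\le e^{\ep N}\max_Dm(D)$;
\item[(iii)] if $A\ne B$, $m(A)>0$ and $R\ge e^{\ep N}$, then $Q>c\,m(A)$.
\end{itemize}
Condition (i) fails with probability at most a polynomial times $e^{-KN}$. By Steps 1 and 2, (ii) and (iii) fail with superexponentially small probability. Enumerate the countably many choices. Take $N_1<N_2<\cdots$ such that, for $N\ge N_j$, the intersection of the first $j$ events fails with probability at most $e^{-N(K-1/j)}$. Let $G_N(K)$ be this intersection for $N_j\le N<N_{j+1}$.

\step{4}{A sequence lying in $G_N(K)$ for most $N$ is $K$-regular.}
Recall that $\inf_{\overline{U_e}}\I_e\to\I_e(x_e)$ as $U_e$ shrinks to $x_e$. Suppose that a finite $B\subset V$ has $\de(B)<-K$. Take $A=\emptyset$ and small $U_e\ni x_e$. By the LDP upper bound, the class of the representatives of $B$ has $m(\emptyset)\le e^{-KN}$ for most $N$. It also has $Q\ge1$ for most $N$, contrary to (i). This proves (R1).

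For (R2), let $L\ge0$ be the maximum appearing there, and let $\ep$ be rational. Take small $U_e\ni x_e$, and then a small $r$ such that $U_e$ contains the $r$-ball about $x_e$. By the LDP upper bound and continuity of entropy, every class meeting $\N_r(B,\alpha_N)$ has $\max_Dm(D)\le e^{N(L+\ep)}$ for large $N$. There are polynomially many such classes, so (ii) bounds the dimension by $L+2\ep$.

For (R3) we may assume $A\ne B$. Take $U_e\ni x_e$ inside the $r$-ball about $x_e$. There are classes $T_N$ with restriction $\alpha_N$ whose spin laws converge along $\U$ to those of $B$. To construct them, consider the sites at which $\alpha_N$ shows a given column of spins. Fill in the new spins there in the proportions given by the conditional law in $B$, up to rounding, or arbitrarily if the column has probability zero. Then flip at most one spin of each new vertex to make all vertices distinct. For these classes the LDP lower bound gives
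\begin{equation}\label{ratio}
\lim_\U\frac1N\log\frac{m(A)}{m(D)}\ge\de(D|A),\qquad A\subseteq D\subseteq B .
\end{equation}
So (iii) applies for some $\ep>0$. For most $N$ the maps counted by $Q$ lie in $\N_r(B,\alpha_N)$. Now \eqref{ratio} with $D=B$ gives (R3).

\medskip
For (b) we may assume $B\neq\emptyset$. Use the last construction with $A=\emptyset$, in which case the spin laws converge in the ordinary sense. As $B$ is a core, $R\ge e^{N\de(B)-o(N)}$ and $\de(B)\le0$. By Step 2, $P(Q>0)\ge1-e^{-cR}\ge e^{N\de(B)-o(N)}$.
\end{proof}

\section{Nested Models}

Let $Y$ be a finite sorted set of variables. An {\em observable} $\ph$ in $Y$ assigns a random number $\ph_N(b)$ to each $b:Y\to V_N$. Observables are generated by finitely many applications of three rules.
\begin{itemize}
\item[(O1)] The {\em basic} observables are $f(V_N^b)$, where $f$ is continuous on the space of patterns on $Y$, and the indicators of $b(y)=b(y')$.
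\item[(O2)] If $\ph^1,\dots,\ph^q$ are observables in $Y$ and $g:\R^q\to\R$ is continuous, then $g(\ph^1,\dots,\ph^q)$ is an observable in $Y$.
\item[(O3)] If $\ph$ is an observable in $Y'\sqcup Y$ and $\theta\ge0$, then $\psi=\mathsf S_Y^\theta\ph$ is an observable in $Y'$, where
\[
\psi_N(a)=\frac\theta N\log\sum_{b:Y\to V_N}e^{N\ph_N(a,b)/\theta}.
\]
For $\theta=0$ this means $\max_b\ph_N(a,b)$.
\end{itemize}
Changes of sign give minima and negative temperatures. Each observable is bounded uniformly in $N$. Unbounded functions of real energies are treated in Remark 1 of Section 6.

Write $A\le B$ if the pattern $B$ extends $A$ and $\de(D|A)\ge0$ for all $D\subseteq B\setminus A$. For $b:Y\to B$ then put
\[
d_B(b|A)=\min\{\de(D|A):\ b(Y)\setminus A\subseteq D\subseteq B\setminus A\}\in[0,p_+|Y|].
\]
For a pattern $A$ and a map $a$ from the variables of $\ph$ into $A$, we define a nonrandom number $\ph^*(A,a)$. Basic observables are evaluated in $A$ in place of $V_N$. In (O2) we apply $g$ to the numbers already defined. In (O3) we put
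\begin{equation}\label{rec}
\psi^*(A,a)=\sup\big\{\ph^*(B,a,b)+\theta\,d_B(b|A):\ A\le B,\ b:Y\to B\big\}.
\end{equation}
The set is nonempty since every $\I_s$ has a zero, and each $\ph^*$ is bounded. Note that $B$ may have vertices outside $A\cup b(Y)$. They describe exceptional disorder around $b$, which later summations can detect.

\begin{thm}\label{main}
Suppose that every $\I_s$ satisfies {\rm(H)}. Then, almost surely, the following hold for all observables simultaneously.

{\rm(a)} If $\ph$ has no variables, then $\ph_N\to\ph^*(\emptyset)$.

{\rm(b)} Let $\Phi=(\ph^1,\dots,\ph^q)$ be observables in $Y$, and let $\mu_N$ be the empirical measure of $\Phi_N(b)$ over all $b:Y\to V_N$. Then $\mu_N$ satisfies an LDP on $\R^q$. Its good rate function $\J$ is the lower semicontinuous envelope of
\[
u\mapsto\inf\big\{p(Y)-d_B(b|\emptyset):\ \emptyset\le B,\ b:Y\to B,\ \Phi^*(B,b)=u\big\},
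\]
where $p(Y)=\sum_i|Y_i|\,p_i\log2$.

Conversely, if some $\I_s$ violates {\rm(H)}, then for suitable block sizes some observable without variables does not even converge in law.
\end{thm}

We derive this from a deterministic statement. In a $K$-regular sequence, write $\ph^\infty(a)=\lim_\U\ph_N(a_N)$ for a map $a$ into $V$ represented by $a_N$. Call a finite $A\subset V$ {\em $\ga$-closed} if $\de(D|A)\ge-\ga|D|$ for every finite $D\subset V\setminus A$. By (R1), all values of $\de$ in $V$ are finite.

\begin{thm}\label{key}
Suppose that every $\I_s$ satisfies {\rm(H)}. For every observable $\ph$ and $\ep>0$ there is $\ga>0$ with the following property. For every $K$, every $K$-regular sequence, every $\ga$-closed $A$ and every map $a$ of the variables into $A$,
\[
|\ph^\infty(a)-\ph^*(A,a)|\le\ep .
\]
\end{thm}

\begin{proof}
Call two patterns on the same set {\em $\eta$-close} if $\rho(x_e,x_e')\le\eta$ for all $e$, and the spins of each sort can be coupled so that $P(X_v\ne X_v')\le\eta$ for every $v$. Patterns at distance at most $\eta$ are $\eta$-close.

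\step{1}{There is a nondecreasing $w_\ph$, with $w_\ph(0+)=0$, such that $|\ph^*(A,a)-\ph^*(A',a)|\le w_\ph(\eta)$ for $\eta$-close patterns $A,A'$ of any size.}
For (O1) and (O2) this follows from uniform continuity. For (O3), let $A\le B$. Define an extension $B'$ of $A'$ by keeping the values of the edges outside $\E(A)$ and the spins outside $A$. These spins are taken conditionally independent of $X'_{A_i}$ given $X_{A_i}$, sort by sort. For $D\subseteq B\setminus A$,
\[
H(X_{D_i}\mid X'_{A_i})\ge H(X_{D_i}\mid X_{A_i},X'_{A_i})=H(X_{D_i}\mid X_{A_i}).
\]
Hence $A'\le B'$ and $d_{B'}(b|A')\ge d_B(b|A)$. Also $B'$ is $\eta$-close to $B$. So $\psi^*(A',a)\ge\psi^*(A,a)-w_\ph(\eta)$, and by symmetry we may take $w_\psi=w_\ph$.

\step{2}{For $\eta\in(0,1)$ there is $\kappa\in(0,\eta]$ with the following property. If $B$ extends $A$ and $\de(B|A)>-\infty$, then some extension $B'$ of $A$ is $\eta$-close to $B$ and satisfies}
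\begin{equation}\label{slack}
\de_{B'}(D|A)\ge(1-\kappa)\,\de_B(D|A)+\kappa p_-|D|,\qquad D\subseteq B\setminus A .
\end{equation}
Take $\kappa\le\eta$ for which Theorem \ref{rem}(a) holds for every $\I_s$. Replace each value $x_e$, $e\notin\E(A)$, by the point it provides. Toss one independent coin, and with probability $\kappa$ replace all spins outside $A$ by independent fair signs. Conditioning on the coin shows that the new conditional entropies are at least $(1-\kappa)H(X_{D_i}\mid X_{A_i})+\kappa|D_i|\log2$. This gives \eqref{slack}.

\step{3}{For $\ga>0$, every finite $A_0\subset V$ is contained in a $\ga$-closed set.}
As long as the current set $A$ is not $\ga$-closed, add a set $D$ with $\de(D|A)<-\ga|D|$. At every stage $-K\le\de(A)\le\de(A_0)-\ga|A\setminus A_0|$. So the process stops.

\step{4}{Let $A$ be $\ga$-closed, and let $\X_N$ be sets of maps $Y\to V_N$, nonempty for most $N$. There is $b:Y\to V$, with $b_N\in\X_N$ for most $N$, such that}
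\begin{equation}\label{generic}
\de(W|A)+\ga|W|\ge\dim\X_N\quad\text{for all finite $W\subset V\setminus A$ with $b(Y)\subseteq A\cup W$.}
\end{equation}
Let $\alpha_N$ represent $A$. On each finite sorted set containing $A$, up to renaming, choose a countable dense set of patterns. Consider the sequences of sets $\{\iota\circ j:\iota\in\N_r(B,\alpha_N)\}$, where $B$ is a chosen pattern, $j:Y\to B$, and $r>0$ is rational. List those of dimension less than $\dim\X_N$ as $P^1_N,P^2_N,\dots$. For each $m$, the first $m$ of them fail to cover $\X_N$ for most $N$. Take $b_N\in\X_N$ outside $P_N^1\cup\dots\cup P^m_N$, with $m\le N$ as large as possible. Then, for every $m$, $b_N\notin P^m_N$ for most $N$.

Suppose that $W$ violates \eqref{generic}. For $D\subseteq W$,
\[
\de(W|A\cup D)=\de(W|A)-\de(D|A)\le\de(W|A)+\ga|W|<\dim\X_N .
\]
By (R2), $\dim\N_{2r}(A\cup W,\alpha_N)<\dim\X_N$ for some rational $r$. Take a chosen pattern $B$ at distance less than $r$ from $A\cup W$, and $j=b$. Since $\N_r(B,\alpha_N)\subseteq\N_{2r}(A\cup W,\alpha_N)$, the resulting sequence is one of the $P_N^m$. But the representatives of $A\cup W$ lie in $\N_r(B,\alpha_N)$ for most $N$. So $b_N\in P^m_N$ for most $N$, a contradiction.

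\medskip
We now argue by induction on the observable. For (O1) the two sides are equal, and (O2) follows from uniform continuity of $g$ on bounded sets. Let $\psi=\mathsf S^\theta_Y\ph$ and $\ep\in(0,1)$. Let $\ga_1$ serve for $\ph$ and $\ep$. Choose $\eta\in(0,\ep]$ with $w_\ph(\eta)\le\ep$, take $\kappa$ from Step 2, and put
\[
\ga=\min(\ga_1/3,\ \kappa p_-).
\]
Let $A$ be $\ga$-closed, with representatives $\alpha_N$. As $\ep$ is arbitrary, the next two steps finish the proof.

\step{5}{$\psi^\infty(a)\le\psi^*(A,a)+4\ep+\theta\ep p_+|Y|$.}
Divide the range of $\ph$ into finitely many intervals of length $\ep$. One of them gives the largest contribution to $\psi_N(a_N)$ for most $N$. So there are a number $u$ and sets $\X_N$, nonempty for most $N$, on which $|\ph_N(a_N,\cdot)-u|\le\ep$, such that
\[
\psi^\infty(a)\le u+\ep+\theta\dim\X_N .
\]
Take $b$ from Step 4, and a $\ga_1$-closed $B\supseteq A\cup b(Y)$ from Step 3. By induction $\ph^*(B,a,b)\ge u-2\ep$. Let $B'$ be given by Step 2. Then $\ph^*(B',a,b)\ge u-3\ep$ and
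\[
\de_{B'}(D|A)\ge(1-\kappa)\big(\de_B(D|A)+\ga|D|\big),\qquad D\subseteq B\setminus A .
\]
Since $A$ is $\ga$-closed, $A\le B'$. By \eqref{generic}, $d_{B'}(b|A)\ge(1-\kappa)\dim\X_N$. Thus $\psi^*(A,a)\ge u-3\ep+\theta(1-\kappa)\dim\X_N$. Finally $\kappa\dim\X_N\le\ep p_+|Y|$.

\step{6}{$\psi^\infty(a)\ge\psi^*(A,a)-5\ep-\theta\ep(1+p_+|Y|)$.}
Take a pair within $\ep$ of the supremum in \eqref{rec} and apply Step 2. We obtain an extension $B=A\sqcup B_0$ and $b:Y\to B$ such that $\de(D|A)>0$ for all nonempty $D\subseteq B_0$, and
\begin{equation}\label{near}
\ph^*(B,a,b)+\theta d_B(b|A)\ge\psi^*(A,a)-2\ep-\theta\ep p_+|Y| .
\end{equation}
Put $\Delta=\de(B|A)\ge0$. Choose $r\in(0,\eta]$ so small that, with $\N=\N_r(B,\alpha_N)$:
\begin{itemize}
\item[(1)] in every pattern at distance at most $r$ from $B$, $\de(B_0|A)\le\Delta+\ga$;
\item[(2)] for $v\in B_0$, the $\iota\in\N$ with a prescribed value of $\iota(v)$ have dimension less than $\Delta$;
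\item[(3)] the $\iota\in\N$ with a prescribed value of $\iota\circ b$ have dimension at most $\Delta-d_B(b|A)+\ep$.
\end{itemize}
The prescribed values may depend on $N$. Item (1) is upper semicontinuity. Items (2) and (3) are (R2) for the subsets $A\cup\{v\}$ and $A\cup b(Y)$, because $\de(B|A\cup D)=\Delta-\de(D|A)$. By (R3), $\dim\N\ge\Delta$.

Put $\ga'=\ga/(|B_0|+1)$ and take a $\ga'$-closed $\hat A\supseteq A$. Call $\iota\in\N$ {\em bad} if
\[
\ph_N(a_N,\iota\circ b)<\ph^*(B,a,b)-3\ep .
\]
We claim that the bad maps have dimension less than $\Delta$. By (2) it is enough to consider the set $\X_N$ of bad maps for which $\iota(B_0)$ avoids the representatives of $\hat A$. Suppose that $\dim\X_N\ge\Delta$. Step 4, applied to $\hat A$ and $\X_N$, gives an injection $\iota:B\to V$ which fixes $A$ and has $\iota(B_0)\cap\hat A=\emptyset$. The pattern $\iota(B)$ is at distance at most $r$ from $B$.

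Let $D\subset V\setminus\iota(B)$ be finite and nonempty. Put $D_1=D\cap\hat A$ and $W=\iota(B_0)\cup(D\setminus\hat A)$, so that $\ga'|W|\le\ga|D|$. By \eqref{generic}, \eqref{rules}, item (1) and the closedness of $A$,
\begin{align*}
\Delta-\ga|D|&\le\de(W|\hat A)\le\de(W|A\cup D_1)\\
&=\de(\iota(B_0)|A)+\de(D|\iota(B))-\de(D_1|A)\\
&\le\Delta+\ga+\de(D|\iota(B))+\ga|D| .
\end{align*}
Hence $\de(D|\iota(B))\ge-3\ga|D|$, and $\iota(B)$ is $\ga_1$-closed. By induction and Step 1, $\ph^\infty(a,\iota\circ b)\ge\ph^*(B,a,b)-2\ep$. This is impossible for a sequence of bad maps, and the claim is proved.

So the maps in $\N$ which are not bad have dimension at least $\Delta$. By (3), the corresponding maps $\iota\circ b$ have dimension at least $d_B(b|A)-\ep$. Keeping only these terms in (O3) gives
\[
\psi^\infty(a)\ge\ph^*(B,a,b)-3\ep+\theta(d_B(b|A)-\ep).
\]
Now use \eqref{near}.
\end{proof}

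\begin{proof}[Proof of Theorem \ref{main}]
By Borel--Cantelli, almost surely, for every $m$ the event $G_N(1/m)$ occurs for all large $N$. Fix such a sample point and any $\U$. The sequence is $1/m$-regular for every $m$. So $\de(D)\ge0$ for all finite $D\subset V$, and $\emptyset$ is $\ga$-closed for every $\ga$. By Theorem \ref{key}, $\lim_\U\ph_N=\ph^*(\emptyset)$. Since $\U$ is arbitrary, (a) follows.

For a bounded continuous $g$, apply (a) to $\mathsf S^1_Yg(\Phi)$. This gives
\[
\frac1N\log\int e^{Ng}d\mu_N\to\sup_{\emptyset\le B,\ b}\{g(\Phi^*(B,b))+d_B(b|\emptyset)\}-p(Y)=\sup_u\{g(u)-\J(u)\}.
\]
The function $\J$ is nonnegative, lower semicontinuous and infinite off a bounded set, so it is a good rate function. A Laplace principle with a good rate function implies the LDP \cite[Theorem 1.2.3]{DE}. This proves (b).

For the converse, let $s$ have length $\ell$, and give all blocks the length $k(N)$ of Theorem \ref{rem}(b). The maximum of $g(\xi_e)$ over the $2^{\ell k(N)}$ edges with word $s$ is an observable.
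\end{proof}

Consider first basic observables. Restricting $B$ to $b(Y)$ does not change $\Phi^*$ and does not decrease $d_B(b|\emptyset)$. By compactness the envelope is then unnecessary, and
\[
\J(u)=\min\{p(Y)-\de(B):\ b:Y\to B\text{ onto},\ \de(D)\ge0\ \text{for all }D\subseteq B,\ \Phi^*(B,b)=u\}.
\]
This is a joint LDP for the energies and overlaps of any number of replicas. Now take one variable of each sort. A pattern is given by energies $x_s$ and spin means $y_i/p_i$, and
\[
\de(D)=\sum_{i\in D}p_i\big(\log2-\I_0(y_i/p_i)\big)-\sum_{s\in S_D}\I_s(x_s).
\]
Here $\I_0$ is Cram\'er's rate function for fair signs, and $S_D$ is the set of words with letters in $D$. So we recover the constraints and the rate function of \cite[Theorem 5.1]{JR}, on $[-\infty,\infty]^S\times\R^n$. If the $\I_s$ are good on $\R$, the points at infinity have infinite rate and can be dropped. Otherwise restriction to real values gives the weak LDP, which is what the criterion used in \cite{JR}, namely \cite[Theorem 4.1.11]{DZ}, provides.

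With nesting, (a) gives the almost sure limit of the free energy of any system whose blocks are summed successively at different temperatures, of either sign. Part (b) applies, for instance, to the energy of $\sigma$ jointly with the free energy of a second replica coupled to $\sigma$ through the overlaps.

The extra vertices in \eqref{rec} are needed even when each block is used only once. Let $S=\{13,2\}$, let the energies be centered Gaussian with variance $1/N$, and put $P_i=p_i\log2$. Then almost surely
\[
\max_{\sigma_1}\min_{\sigma_2}\max_{\sigma_3}\big|\xi_{(13;\sigma_1,\sigma_3)}-\xi_{(2;\sigma_2)}\big|
\to\max\Big\{\sqrt{P_1+2P_3},\ \sqrt{2(P_1+P_3)}-\sqrt{2P_2}\Big\}.
\]
To see this, let the first player choose $B\ge\emptyset$ and $v\in B_1$ in \eqref{rec}. Let $M_\pm$ be the largest of $\sqrt{2P_3}$ and the numbers $\pm x_{(13;v,w)}$, $w\in B_3$. Later extensions can supply at $v$ exactly the values $x$ with $x^2\le2P_3$. The second player can obtain exactly the values $t$ with $t^2\le2P_2$. So the payoff is
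\[
\min_{t^2\le2P_2}\max(M_+-t,\,M_-+t)=\max\Big\{\frac{M_++M_-}2,\ \max(M_+,M_-)-\sqrt{2P_2}\Big\}.
\]
The condition $\emptyset\le B$ allows exactly the pairs with $M_\pm\ge\sqrt{2P_3}$ and $M_+^2+M_-^2\le2P_1+4P_3$, and the formula follows. For large $P_2$ the best $\sigma_1$ has two exceptional partners in the third block.

\section{Deviations of the Free Energy}

The same recursion describes atypical disorder. The empty pattern is replaced by a core, whose presence has exponential cost $-\de(B)$.

\begin{thm}\label{ann}
Suppose that every $\I_s$ satisfies {\rm(H)}, and let $\Phi=(\ph^1,\dots,\ph^q)$ be observables without variables. The laws of $\Phi_N$ satisfy an LDP on $\R^q$. Its good rate function $\K$ is the lower semicontinuous envelope of
\[
u\mapsto\inf\{-\de(B):\ B\text{ a core},\ \Phi^*(B)=u\}.
\]
The only zero of $\K$ is $\Phi^*(\emptyset)$.
\end{thm}

\begin{proof}
Use the maximum norm on $\R^q$. Since $\Phi^*$ is bounded, $\K$ is good.

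\step{1}{The upper bound.}
Let $F$ be closed and $K>0$, and suppose that $\limsup\frac1N\log P(\Phi_N\in F)>-K$. Then $\{\Phi_N\in F\}$ meets $G_N(K)$ for infinitely many $N$. Choose realizations in these intersections, and $\U$ containing this set of $N$. The sequence is $K$-regular, and $u=\Phi^\infty\in F$.

Given $\ga>0$, take a $\ga$-closed set $A$, and let $B$ minimize $\de$ among the subsets of $A$. Then $B$ is a core and $-\de(B)\le K$. It is also $\ga$-closed, since for $D$ disjoint from $B$, \eqref{rules} gives
\[
\de(D|B)\ge\de(D\cap A|B)+\de(D\setminus A|A)\ge-\ga|D| .
\]
By Theorem \ref{key}, $\Phi^*(B)\to u$ as $\ga\to0$. Hence $\inf_F\K\le\K(u)\le K$, as required.

\step{2}{The lower bound.}
Fix a core $B$ and $\ep>0$. Let $\ga$ serve in Theorem \ref{key} for $\ep$ and all the $\ph^j$. Choose $r$ such that every $B'$ at distance at most $r$ from $B$ satisfies $\de(B')\le\de(B)+\ga/2$ and $|\Phi^*(B')-\Phi^*(B)|\le\ep$. Put $K=-\de(B)+\ga/2$. By Theorem \ref{count}, the event
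\[
\Omega_N=\{\N_r(B)\ne\emptyset\}\cap G_N(K)
\]
has probability at least $e^{N\de(B)-o(N)}$. It suffices to show that $|\Phi_N-\Phi^*(B)|\le3\ep$ on $\Omega_N$ for all large $N$.

Otherwise, choose violating realizations in $\Omega_N$ for infinitely many $N$, and $\U$ containing this set. Members of $\N_r(B)$ define a set $B'\subset V$ whose pattern is at distance at most $r$ from $B$. By (R1), every finite $D\subset V$ satisfies
\[
\de(D|B')=\de(D\cup B')-\de(B')\ge-K-\de(B)-\ga/2=-\ga .
\]
So $B'$ is $\ga$-closed and $|\Phi^\infty-\Phi^*(B)|\le2\ep$, a contradiction.

\step{3}{The zero is unique.}
Clearly $\K(\Phi^*(\emptyset))=0$. For $B=\emptyset$, Step 2 shows that $|\Phi_N-\Phi^*(\emptyset)|\le3\ep$ on $G_N(\ga/2)$ for large $N$. The lower bound then forces $\K(u)\ge\ga/2$ whenever $|u-\Phi^*(\emptyset)|>3\ep$.
\end{proof}

For the ordinary free energy this reduces to a problem about one configuration. Let $Y$ have one variable of each sort, and let $F=\mathsf S^1_Yf$ with $f$ continuous on the patterns $z$ on $Y$. Thus $F_N=\frac1N\log Z_N$ for the Boltzmann weights $e^{Nf}$. For $z$ with $\de_z(Y)>-\infty$ put $c(z)=-\min_{D\subseteq Y}\de_z(D)$, and let
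\[
L(u)=\inf\{c(z):\ f(z)+\de_z(Y)+c(z)>u\}.
\]
Then
\begin{equation}\label{tails}
\begin{aligned}
\frac1N\log P(F_N>u)&\to-L(u)&&\text{at continuity points of $L$,}\\
\frac1N\log P(F_N\le u)&\to-\infty&&\text{for $u<F^*(\emptyset)$.}
\end{aligned}
\end{equation}
For the Gaussian REM, the LDP of the free energy is due to Fedrigo, Flandoli and Morandin \cite{FFM}.

To prove \eqref{tails}, first let $D$ minimize $\de_z$. Then $D$ is a core with $-\de(D)=c(z)$ and $D\le z$, so $F^*(D)\ge f(z)+\de_z(Y)+c(z)$. In the other direction, let $B$ be a core, $B\le B'$, $b:Y\to B'$ and $z=(B')^b$. For $D\subseteq B'$, \eqref{rules} gives $\de(D)\ge\de(D\cap B)+\de(D\setminus B|B)\ge\de(B)$. Hence $c(z)\le-\de(B)$. Also
\[
d_{B'}(b|B)\le\de(b(Y)\,|\,b(Y)\cap B)\le\de_z(Y)+c(z).
\]
Together these show that $\inf_{v>u}\K(v)=L(u)$, which gives the first line of \eqref{tails}. Finally, any $z\ge\emptyset$ can be attached to a core $B$, with independent spins and with zeros of the rate functions on the mixed edges. So $F^*(B)\ge F^*(\emptyset)$ for every core, which gives the second line.

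\section{Remarks}

1. Suppose that the energies are real and the $\I_s$ are good on $\R$. Then Theorems \ref{main} and \ref{ann} remain true when $f$ in (O1) is any continuous function of the real energies and the spin laws, bounded or not. This covers the usual linear Hamiltonians. Let $\ell$ be the greatest length of a word. Given $K>0$, choose $R$ with $\I_s>K+\ell p_+$ off $(-R,R)$ for all $s$, and inside each $f$ replace the energies by their projections on $[-R,R]$. For large $N$ this changes no observable, outside an event of probability at most $e^{-KN}$. Nor does it change the recursion started from a core with $\de\ge-K$, in particular from $\emptyset$. Indeed the edges of such a core have $\I_e(x_e)\le K+\ell p_+$, and every edge added in \eqref{rec} has $\I_e(x_e)\le\ell p_+$. Any one $K$ gives Theorem \ref{main}, and letting $K\to\infty$ gives Theorem \ref{ann}.

\medskip\noindent
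2. The supremum in \eqref{rec} runs over patterns of all finite sizes. We do not claim a closed form for general nested observables.

\medskip\noindent
3. The number of blocks and the depth of nesting are fixed as $N\to\infty$. Where $\K$ is infinite, as in the lower tail in \eqref{tails}, we have not determined the true speed of decay.

\end{document}
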